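# The Ball Is Not the Best Shape for Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which shape of a data cloud allows one linear functional to correct $k$ random errors while sparing the largest number of correct responses? For $k=1$ the best convex body is the ball, by a theorem of Groemer. We show that in high dimension this fails for every $k\ge2$. The ball in $\mathbb R^n$ tolerates about $(1-1/k)^{-n/2}$ correct responses, and there are symmetric bodies arbitrarily close to it that tolerate exponentially more. Consequently, the ball does not maximize the expected number of edges of a random polytope, or of faces of any fixed positive dimension. No log-concave distribution improves on the ball's exponent by more than a factor of two. Among permutation-invariant distributions, the largest gain in the exponent is $(1+o(1))/(3k^2)$ as $k\to\infty$, attained by a simplex intersected with a ball. Under central symmetry it is $(3+o(1))/(8k^3)$, attained by a cross-polytope intersected with a ball. The separating functionals are explicit and non-iterative.

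## 1. Introduction

Stochastic separation theorems [2] explain why mistakes of a high-dimensional AI system can be removed by linear functionals. Tyukin, Gorban, Sofeikov and Romanenko [1] extended them from single errors to $k$-tuples, and used the extension to transfer knowledge from a teacher system to a student. Their main model is the equidistribution in a ball, and their algorithms begin by bringing the data closer to it. In this model, $k$ errors can be separated from $e^{an}$ correct responses whenever
$$a<b_k:=\tfrac12\log\frac{k}{k-1}.$$

Separation of single points has since been established for wide classes of distributions [3], [4], and is closely related to thresholds for the volume of random polytopes [5], [6]. For $k$-tuples there are neighbourliness estimates for the ball [7], sharp Gaussian thresholds for subexponential samples [8], and sufficient conditions for log-concave samples [9]. To our knowledge, it has not been asked whether the ball is the most favourable shape for $k$-tuples.

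There are good reasons to expect that it is. Groemer [10] proved that ellipsoids minimize the expected relative volume of a random polytope. Equivalently, they maximize the probability of separating one point from $M$ others, and the expected number of vertices. In dimensions two and three, Euler's relation extends this to all face numbers. In any fixed dimension, as $M\to\infty$, the expected face numbers for a smooth body of unit volume are asymptotically proportional to its affine surface area [11], which ellipsoids also maximize.

In this contribution we show that the expectation is wrong as soon as two errors are corrected together. We also find the asymptotically best shapes for data whose attributes are exchangeable.

Section 2 contains the theorems and their proofs, the main results being Theorems 4 and 5. Section 3 states the resulting algorithm, Section 4 works out an example in closed form, and Section 5 concludes.

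## 2. Mathematical background

Let
$$\mathcal M=\{\boldsymbol x_1,\dots,\boldsymbol x_M\},\qquad \mathcal Y=\{\boldsymbol y_1,\dots,\boldsymbol y_k\},\qquad k\ge2,$$
be independent i.i.d. samples from a distribution $\mu$ with a density in $\mathbb R^n$. Let $\mathcal P(\mu;k,M)$ be the probability that a hyperplane strictly separates them. For which $\mu$ can $M$ be taken largest?

For a sequence of distributions $\mu_n$ in $\mathbb R^n$, define the *capacity exponents*
$$\underline{\mathcal E}_k=\sup\{a:\mathcal P(\mu_n;k,\lceil e^{an}\rceil)\to1\},\qquad
\overline{\mathcal E}_k=\inf\{a:\mathcal P(\mu_n;k,\lceil e^{an}\rceil)\to0\},$$
where $n\to\infty$ with $k$ fixed. A convex body is identified with its equidistribution, and $B_n(R)$ is the centred ball of radius $R$. We put $\boldsymbol S_m=\boldsymbol y_1+\dots+\boldsymbol y_m$ and $\bar{\boldsymbol y}=\boldsymbol S_k/k$.

Differential entropy is denoted by $h$, and $G$ is a standard Gaussian variable with density $\phi$, independent of everything else. The monic Hermite polynomials are $He_j$. Finally, $\mathcal L$ is the class of log-concave densities on $\mathbb R$ with mean $0$ and variance $1$.

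We use the following known facts.

- **(F1)** Marginals and convolutions preserve log-concavity. A closed half-space containing the mean of a log-concave distribution has probability at least $1/e$ [12].
- **(F2)** If $\xi\sim\rho\in\mathcal L$, then $\rho\le1$ and $\mathbb P(|\xi|>s)\le e^{1-s}$ [12]. The class $\mathcal L$ is weakly compact.
- **(F3)** If $\boldsymbol X$ has a log-concave density $f$ in $\mathbb R^n$, then $\operatorname{Var}\log f(\boldsymbol X)\le n$ [13].
- **(F4)** If moreover $\boldsymbol X$ is isotropic (centred, with identity covariance) and $n\ge2$, then $\operatorname{Var}F(\boldsymbol X)\le C\log n\;\mathbb E\|\nabla F(\boldsymbol X)\|^2$ for Lipschitz $F$, with $C$ absolute [14].
- **(F5)** If $\xi\sim\rho\in\mathcal L$, then $|\mathbb E\xi^3|\le2$ [15]. If $\rho$ is even, then $\mathbb E\xi^4\le6$ [16].

We begin with an upper bound: capacity is limited by the growth of entropy under summation. Part (b) is an elementary computation in the spirit of [7], needed for comparison.

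**Theorem 1.** *(a) Let $\mu$ be log-concave and $H=h(\boldsymbol S_k)-h(\boldsymbol S_{k-1})$. Then $H\le2b_kn$, and, with $C$ absolute,*
$$\mathcal P(\mu;k,M)\le Cn^{-1/3}\quad\text{whenever}\quad M\ge n^3\exp(H+n^{2/3}).$$
*In particular, $\overline{\mathcal E}_k\le2b_k$ for every sequence of log-concave distributions.*

*(b) For each $a>b_k$ there is $c>0$ such that $\mathcal P(B_n(1);k,\lceil e^{an}\rceil)\le e^{-cn}$ for all large $n$.*

*Proof of Theorem 1.* We use the half-space argument of [5]. Suppose that every closed half-space containing a point $\boldsymbol z$ has probability at least $q$, and let $M\ge n$. If $\boldsymbol z\notin\operatorname{conv}\mathcal M$, the cone generated by $\mathcal M-\boldsymbol z$ almost surely has a facet. Hence some hyperplane through $\boldsymbol z$ and $n-1$ sample points has all the other points on one side. Therefore
$$\mathbb P(\boldsymbol z\notin\operatorname{conv}\mathcal M)\le2M^ne^{-q(M-n)}.\tag{1}$$
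We apply this to $\boldsymbol z=\bar{\boldsymbol y}$, since $\bar{\boldsymbol y}\in\operatorname{conv}\mathcal M$ rules out separation.

(a) Let $g$ be the density of $\boldsymbol S_{k-1}/(k-1)$. The vector $\bar{\boldsymbol y}$ is the average of the $k$ leave-one-out means, each with density $g$. As in [17], convexity of $-\log g$ gives
$$h(\bar{\boldsymbol y})\le-\mathbb E\log g(\bar{\boldsymbol y})\le h(g).$$
This is the inequality $H\le2b_kn$.

Let $f_m$ be the density of $\boldsymbol S_m$. The conditional law $\nu_{\boldsymbol s}$ of $\boldsymbol y_1$ given $\boldsymbol S_k=\boldsymbol s$ satisfies
$$\frac{d\nu_{\boldsymbol s}}{d\mu}(\boldsymbol x)=e^{I(\boldsymbol x,\boldsymbol s)},\qquad I(\boldsymbol x,\boldsymbol s)=\log f_{k-1}(\boldsymbol s-\boldsymbol x)-\log f_k(\boldsymbol s).$$
It is log-concave, and its mean is $\boldsymbol s/k$ by symmetry.

The variable $I(\boldsymbol y_1,\boldsymbol S_k)$ has mean $H$ and, by (F3), variance at most $4n$. Put $u=n^{2/3}$. By the Chebyshev and Markov inequalities, with probability at least $1-8en^{-1/3}$ the value $\boldsymbol s=\boldsymbol S_k$ satisfies
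$$\nu_{\boldsymbol s}\{I(\cdot,\boldsymbol s)>H+u\}\le\frac1{2e}.$$
For such $\boldsymbol s$, (F1) shows that each closed half-space containing $\bar{\boldsymbol y}$ has $\nu_{\boldsymbol s}$-mass at least $1/(2e)$ inside $\{I\le H+u\}$. Its $\mu$-mass is then at least $q=e^{-H-u}/(2e)$. For $M=\lceil n^3e^{H+u}\rceil$, the right side of (1) is at most $\exp(O(n^2)-n^3/(2e))$. Larger $M$ follow by monotonicity.

(b) We have $\mathbb P(\langle\boldsymbol y_1,\boldsymbol y_2\rangle>\delta)\le(1-\delta^2)^{n/2}$. Thus $\|\bar{\boldsymbol y}\|^2\le1/k+\delta$ outside an exponentially unlikely event. In that case, inscribing a cone in a spherical cap shows that we may take $q=(1-1/k-\delta)^{n/2}e^{-o(n)}$. For small $\delta$ the product $qe^{an}$ grows exponentially, and (1) applies. $\square$

Next we construct the competitors. Let $\rho=e^{-V}$ be a log-concave density on $\mathbb R$, and let $\xi,\xi_1,\dots,\xi_k$ be independent with this density. Let $W$ be strictly convex on the support of $\rho$, with $\mathbb EW(\xi)^2<\infty$. Both $V$ and $W$ are taken lower semicontinuous. Consider the convex body
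$$K_n(\rho,W)=\Big\{\boldsymbol x\in\mathbb R^n:\ \sum_iV(x_i)\le nh(\rho),\ \ \sum_iW(x_i)\le n\,\mathbb EW(\xi)\Big\}.$$
For $\rho\in\mathcal L$ and $W(x)=x^2/2$ we write $K_n(\rho)$. This body lies in $B_n(\sqrt n)$, and equals it when $\rho=\phi$.

**Theorem 2.** *(a) Let $t\ge0$, $U=(\xi_1+\dots+\xi_k)/k$ and*
$$L_t(s)=\log\mathbb E\exp\big(s\xi-t(W(\xi)-\mathbb EW(\xi))\big).$$
*If $\theta$ is a measurable function with $\theta$ and $L_t\circ\theta$ bounded, then the bodies $K_n(\rho,W)$ satisfy*
$$\underline{\mathcal E}_k\ge\mathbb E\big[U\theta(U)-L_t(\theta(U))\big].\tag{2}$$

*(b) Let $\rho\in\mathcal L$ and $Z=\sqrt k\,U$. Let $\phi e^{r}$ be the density of $(\xi+\sqrt{k-1}\,G)/\sqrt k$, and put*
$$g_k(\rho)=\sup_{z}\ \mathbb E\Big[-r(z(Z))-\frac{(z(Z)-Z)^2}{2(k-1)}\Big],\tag{3}$$
*where the supremum is over bounded measurable functions $z$. Then the bodies $K_n(\rho)$ satisfy $\underline{\mathcal E}_k\ge b_k+g_k(\rho)$. Moreover, if $a<b_k+g_k(\rho)$ and $M=\lceil e^{an}\rceil$, then with probability tending to one $\mathcal Y$ is the vertex set of a face of $\operatorname{conv}(\mathcal M\cup\mathcal Y)$.*

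*Proof of Theorem 2.* (a) We first compare the equidistribution with a product distribution, as is customary for Orlicz balls [18]. For large $n$, the event
$$nh(\rho)-\sqrt n\le\sum V(x_i)\le nh(\rho),\qquad\sum W(x_i)\le n\,\mathbb EW(\xi)$$
has $\rho^{\otimes n}$-probability at least some $c>0$. This follows from the central limit theorem. Indeed, either $V(\xi)$ is constant, or its correlation with $W(\xi)$ exceeds $-1$, because $V$ is convex and $W$ is strictly convex.

On this event the product density is at most $e^{-nh(\rho)+\sqrt n}$, so the body has volume at least $ce^{nh(\rho)-\sqrt n}$. Using the two inequalities that define the body, we see that for every $t\ge0$ its uniform density is at most
$$c^{-1}e^{\sqrt n}\prod_i\rho(x_i)\,e^{-t(W(x_i)-\mathbb EW(\xi))}.\tag{4}$$

Define the weights $w_i=\theta(\bar y_i)$, and put
$$\alpha=\mathbb E\,U\theta(U)=\mathbb E\,\xi_1\theta(U),\qquad\lambda=\mathbb EL_t(\theta(U)).$$
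Fix $\delta>0$. If the $\boldsymbol y_l$ were drawn from $\rho^{\otimes n}$, Chernoff's bound would show that the inequalities
$$|\langle\boldsymbol w,\boldsymbol y_l\rangle-n\alpha|\le\delta n\quad(l=1,\dots,k),\qquad\sum_iL_t(w_i)\le n(\lambda+\delta)\tag{5}$$
fail with exponentially small probability. By (4) with $t=0$, the same holds for samples from the body.

Condition on a set $\mathcal Y$ satisfying (5). For $\boldsymbol x\in\mathcal M$, Markov's inequality and (4) give
$$\mathbb P\big(\langle\boldsymbol w,\boldsymbol x\rangle\ge n(\alpha-2\delta)\big)\le c^{-1}e^{\sqrt n}e^{-n(\alpha-\lambda-3\delta)}.\tag{6}$$
A union bound over $\mathcal M$ proves (2).

(b) Take $t=1/(k-1)$. Writing out the Gaussian convolution gives
$$e^{r(z)}=e^{b_k-tz^2/2}\,\mathbb E\exp(t\sqrt k\,z\xi-t\xi^2/2).$$
Thus for $\theta=t\sqrt k\,z$,
$$U\theta-L_t(\theta)=b_k-r(z)-\tfrac t2(z-Z)^2+\tfrac t2(Z^2-1).$$
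Since $\mathbb EZ^2=1$, the first assertion follows from (2).

For the second, we claim that the Gram matrix of the vectors $\boldsymbol y_l/\sqrt n$ tends to the identity in probability. Replace by zero all coordinates of the $\boldsymbol y_l$ whose modulus exceeds a large constant. By Hoeffding's inequality and (4), the truncated vectors have a normalized Gram matrix entrywise within any prescribed $\delta'$ of the identity, with probability tending to one. As $\|\boldsymbol y_l\|^2\le n$, the discarded parts then have squared norm at most $\delta'n$. This proves the claim.

Since (5) holds for every $\delta$, there are coefficients $c_l\to0$ in probability such that $\boldsymbol w'=\boldsymbol w+\sum_lc_l\boldsymbol y_l$ satisfies $\langle\boldsymbol w',\boldsymbol y_l\rangle=n\alpha$ for all $l$. On $B_n(\sqrt n)$ we have $|\langle\boldsymbol w'-\boldsymbol w,\boldsymbol x\rangle|\le n\sum|c_l|=o(n)$. Choose $z$ and $\delta$ with $a<\alpha-\lambda-3\delta$. By (6), with probability tending to one, $\langle\boldsymbol w',\boldsymbol x\rangle<n\alpha$ on all of $\mathcal M$. $\square$

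**Remark 1.** For $\rho=\phi$ we have $r=0$ and $g_k=0$. Together with Theorem 1(b), this shows that both exponents of the ball equal $b_k$.

The comparison with the ball now depends on the sign of the one-dimensional quantity $g_k$. The next theorem estimates it in two regimes at once: many errors, and nearly Gaussian attributes.

**Theorem 3.** *Fix a non-Gaussian variable $\zeta$ with density in $\mathcal L$. Let $j\ge3$ be the smallest order above two at which it has a non-zero cumulant, and call this cumulant $\kappa$. For $0<\varepsilon\le1$, let $\rho_\varepsilon\in\mathcal L$ be the density of $\varepsilon\zeta+\sqrt{1-\varepsilon^2}\,G$, and put $\eta=\varepsilon/\sqrt k$. Then*
$$g_k(\rho_\varepsilon)\ge\frac{\kappa^2\eta^{2j}}{2\,j!}\Big[(j-2)k-j+1-o(1)\,k\Big],\tag{7}$$
*where $o(1)\to0$ as $\eta\to0$, uniformly in $k\ge2$ and $\varepsilon$.*

*Proof of Theorem 3.* Put
$$T=\log^2(1/\eta),\qquad\beta=\kappa\eta^j/j!,\qquad v=j!\,\beta^2=\kappa^2\eta^{2j}/j!.$$
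The symbol $\tilde O$ hides fixed powers of $T$ and constants depending only on $\zeta$.

Here $\phi e^r$ is the density of $\eta\zeta+\sqrt{1-\eta^2}\,G$, while $Z$ is distributed as $\eta(\zeta_1+\dots+\zeta_k)+\sqrt{1-\varepsilon^2}\,G$ with independent copies $\zeta_i$ of $\zeta$. Both laws belong to $\mathcal L$, as does that of $G$. By (F2), their tails beyond $T$ are smaller than every power of $\eta$, even with polynomial weights. We absorb such tails into the error terms.

*Step 1: expansion of $r$.* We have $e^{r(z)}=\mathbb E\,m(\eta,z,\zeta)$, where
$$m(\eta,z,\zeta)=\frac1{\sqrt{1-\eta^2}}\exp\frac{2\eta z\zeta-\eta^2(z^2+\zeta^2)}{2(1-\eta^2)}$$
is Mehler's kernel. Its $i$-th Taylor coefficient in $\eta$ is $He_i(z)He_i(\zeta)/i!$. Moreover, $\mathbb EHe_i(\zeta)=0$ for $1\le i<j$, and $\mathbb EHe_j(\zeta)=\kappa$.

For $\eta\le1/2$, each mixed derivative of $m$ in $\eta$ and $z$ is bounded by a polynomial in $|z|,|\zeta|$ times $e^{2\eta|z\zeta|}$. For $|z|\le T+1$ and small $\eta$, this bound has expectation $\tilde O(1)$ by (F2). Applying Taylor's formula in $\eta$ and taking logarithms, we obtain
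$$\frac{d^l}{dz^l}\big(r-\beta He_j\big)=\tilde O(\eta^{j+1})\qquad(|z|\le T+1,\ \ 0\le l\le j).\tag{8}$$

*Step 2: the mean of $r(Z)$.* The quantity $\mathbb E[e^{r(G)}-1;\,|G|\le T]$ is a difference of two tail probabilities. Expanding the exponential and using (8) therefore gives
$$\mathbb E[r(G);\,|G|\le T]=-v/2+\tilde O(\eta^{2j+1}).$$

Let $F=\chi\cdot(r-\beta He_j)$, where the cutoff $\chi$ equals $1$ on $[-T,T]$, vanishes outside $[-T-1,T+1]$, and has derivatives bounded independently of $T$. Replace the $\zeta_i$ in $Z$ by standard Gaussians, one at a time. Their moments agree up to order $j-1$, so Taylor's formula yields
$$|\mathbb EF(Z)-\mathbb EF(G)|\le Ck\eta^j\|F^{(j)}\|_\infty=\tilde O(k\eta^{2j+1}).$$
Additivity of cumulants gives $\beta\,\mathbb EHe_j(Z)=\beta k\kappa\eta^j=kv$. Hence
$$\mathbb E[r(Z);\,|Z|\le T]=(k-\tfrac12)v+\tilde O(k\eta^{2j+1}).\tag{9}$$

*Step 3: choice of the weights.* In (3) take
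$$z(Z)=\begin{cases}Z-(k-1)\beta He_j'(Z),&|Z|\le T,\\0,&|Z|>T.\end{cases}\tag{10}$$
Since $k\eta^2\le1$, on $\{|Z|\le T\}$ the displacement $z(Z)-Z$ is $\tilde O(k\eta^j)=\tilde O(\eta)$. On this event, (8) gives
$$-r(z(Z))-\frac{(z(Z)-Z)^2}{2(k-1)}=-r(Z)+\frac{k-1}2\beta^2He_j'(Z)^2+\tilde O(k\eta^{2j+1}).$$
Each cumulant of $Z$ of order at least three is $O(\eta)$, so $\mathbb EHe_j'(Z)^2=j\cdot j!+O(\eta)$. Taking expectations and using (9), we get
$$g_k(\rho_\varepsilon)\ge-(k-\tfrac12)v+\tfrac12(k-1)jv+\tilde O(k\eta^{2j+1}),$$
which is (7). $\square$

We can now answer the question posed above. Let $F_d(K,N)$ be the expected number of $d$-dimensional faces of the convex hull of $N$ independent uniform points of $K$.

**Theorem 4.** *For every $\delta\in(0,1)$ there are convex bodies $K_n$, invariant under permutations and sign changes of the coordinates, such that*
$$B_n(1-\delta)\subset K_n\subset B_n(1)$$
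*and the following holds. For every $k\ge2$ there are $a>b_k$ and $c>0$ such that, with $M=\lceil e^{an}\rceil$,*
$$\mathcal P(K_n;k,M)\to1,\qquad\mathcal P(B_n(1);k,M)\to0,$$
*and, for all large $n$,*
$$F_{k-1}(K_n,M+k)\ge e^{cn}\,F_{k-1}(B_n(1),M+k).$$

*Proof of Theorem 4.* Let $\zeta$ have the Laplace density $e^{-\sqrt2|x|}/\sqrt2$, so that $j=4$ and $\kappa=3$. The bracket in (7) is $2k-3-o(1)k$. Since $2k-3\ge k/2$ and $\eta\le\varepsilon$, every sufficiently small $\varepsilon$ gives $g_k(\rho_\varepsilon)>0$ for all $k\ge2$ simultaneously.

Put $K_n=K_n(\rho_\varepsilon)/\sqrt n$. This body has the stated symmetries and lies in $B_n(1)$. With $\sigma^2=1-\varepsilon^2$, Jensen's inequality and the growth of entropy under convolution give
$$-\log\rho_\varepsilon(x)\le\tfrac12\log(2\pi\sigma^2)+\frac{x^2+\varepsilon^2}{2\sigma^2},\qquad h(\rho_\varepsilon)\ge\tfrac12\log(2\pi e\sigma^2).$$
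Hence $K_n\supset B_n(\sqrt{1-2\varepsilon^2})$, which contains $B_n(1-\delta)$ for small $\varepsilon$.

Choose $a\in(b_k,b_k+g_k(\rho_\varepsilon))$. The two limits follow from Theorems 2(b) and 1(b).

The random polytopes are almost surely simplicial, so $F_{k-1}$ equals $\binom{M+k}{k}$ times the probability that $\mathcal Y$ spans a face. For $K_n$ this probability tends to one. For the ball it is exponentially small, because the vertices of a face can be separated from the remaining points. $\square$

Taking $\varepsilon=1$ in (7) shows that, for *every* non-Gaussian $\rho\in\mathcal L$, the body $K_n(\rho)$ beats the ball once $k$ is large. The centred exponential density and the Laplace density give, respectively,
$$A_n=\Big\{x_i\ge-1\text{ for all }i,\ \sum x_i\le0\Big\}\cap B_n(\sqrt n),\qquad
A_n'=\Big\{\sum|x_i|\le\frac n{\sqrt2}\Big\}\cap B_n(\sqrt n).$$
These two bodies are asymptotically extremal.

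**Theorem 5.** *Every sequence of permutation-invariant log-concave distributions satisfies*
$$\overline{\mathcal E}_k\le b_k+\frac{1+o(1)}{3k^2}.$$
*If the distributions are also centrally symmetric, then*
$$\overline{\mathcal E}_k\le b_k+\frac{3+o(1)}{8k^3}.$$
*Here $o(1)\to0$ as $k\to\infty$, uniformly over all sequences. Both exponents of $A_n$ have the first asymptotic form, and both exponents of $A_n'$ have the second.*

*Proof of Theorem 5.* The lower bounds for $A_n$ and $A_n'$ follow from Theorem 2(b) and (7), with $\varepsilon=1$ and $(j,\kappa)=(3,2)$ or $(4,3)$. We turn to the upper bounds.

*Step 1: entropy of exchangeable vectors.* Let $\boldsymbol X\in\mathbb R^n$ be isotropic, log-concave and permutation-invariant. Suppose that, along a sequence of dimensions, the law of $X_1$ converges to $\rho\in\mathcal L$, and let $\xi\sim\rho$. We claim that
$$h(\boldsymbol X)/n\to h(\rho).\tag{11}$$
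The upper bound follows from $h(\boldsymbol X)\le nh(X_1)$ and lower semicontinuity of relative entropy with respect to $\phi$.

For the lower bound, let $f$ be the density of $\boldsymbol X$ and consider
$$\Omega=\{\boldsymbol x:-\log f(\boldsymbol x)\le h(\boldsymbol X)+2\sqrt n\}.$$
This set is convex and permutation-invariant. Its volume is at most $e^{h(\boldsymbol X)+2\sqrt n}$, and its probability is at least $3/4$ by (F3).

Write $\boldsymbol x^\circ$ for the orthogonal projection of $\boldsymbol x$ onto $\{\sum x_i=0\}$. By (F4), the coordinate average of any fixed Lipschitz function has variance $O(\log n/n)$. We may therefore choose points $\boldsymbol x\in\Omega$, one in each dimension, with
$$\frac1n\sum_i(x_i^\circ-s)_+\to\mathbb E(\xi-s)_+\quad\text{locally uniformly in }s.\tag{12}$$

Let $\Pi(\boldsymbol x)\subset\Omega$ be the convex hull of all coordinate permutations of $\boldsymbol x$. By (F2), a slab of width $1/2$ has probability at most $1/2$. So $\Omega$ contains a point at distance at least $1/4$ from the hyperplane of $\Pi(\boldsymbol x)$. The pyramid with this apex lies in $\Omega$, and hence
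$$\operatorname{vol}_{n-1}\Pi(\boldsymbol x^\circ)=\operatorname{vol}_{n-1}\Pi(\boldsymbol x)\le4n\,e^{h(\boldsymbol X)+2\sqrt n}.\tag{13}$$
By the Hardy–Littlewood–Pólya and Rado theorems [19], a vector $\boldsymbol\omega^\circ$ belongs to $\Pi(\boldsymbol x^\circ)$ if and only if
$$\sum_i(\omega_i^\circ-s)_+\le\sum_i(x_i^\circ-s)_+\quad\text{for all }s.\tag{14}$$

Fix $\delta\in(0,1)$. Choose a compact interval $J$ in the interior of the support of $\rho$ with $\mathbb E[\xi;\,\xi\in J]=0$. Such intervals exhaust the interior. Let $\xi'$ be $\xi$ conditioned on $J$.

A convex function minus its chord over $J$ is non-positive on $J$ and non-negative outside. It follows that $\mathbb E(\xi'-s)_+\le\mathbb E(\xi-s)_+$. Consequently, for some $c>0$ and all $s\in J$,
$$\mathbb E((1-\delta)\xi'-s)_+\le(1-\delta)\mathbb E(\xi-s)_++\delta(-s)_+\le\mathbb E(\xi-s)_+-c.$$

Let $\boldsymbol\omega$ have independent coordinates distributed as $(1-\delta)\xi'$, with entropy $h'$ each. By the law of large numbers and (12), the following hold with probability tending to one:

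- inequality (14) is true for $s\in J$;
- all $\omega_i^\circ$ lie in $J$, which makes (14) automatic for $s\notin J$;
- $|\sum\omega_i|\le n$;
- the density of $\boldsymbol\omega$ at the sampled point is at most $e^{-n(h'-\delta)}$.

Thus $2\sqrt n\operatorname{vol}_{n-1}\Pi(\boldsymbol x^\circ)\ge\frac12e^{n(h'-\delta)}$ for large $n$. As $\delta\to0$ and $J$ increases, $h'\to h(\rho)$. Together with (13), this proves (11).

*Step 2: reduction to one dimension.* Centring and multiplying by the inverse square root of the covariance preserve separability, permutation invariance and central symmetry. So we may assume that $\mu_n$ is isotropic.

Every subsequence has a further subsequence along which the first marginals converge in $\mathcal L$. Apply (11) to $\boldsymbol S_k/\sqrt k$ and to $\boldsymbol S_{k-1}/\sqrt{k-1}$. Theorem 1(a) then gives
$$\overline{\mathcal E}_k\le b_k+\sup_{\rho\in\mathcal L}\big[D_{k-1}(\rho)-D_k(\rho)\big].\tag{15}$$
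Here $D_k(\rho)=h(\phi)-h(p_k)$, and $p_k$ is the density of $(\xi_1+\dots+\xi_k)/\sqrt k$. In the centrally symmetric case only even $\rho$ occur.

*Step 3: expansion of $D_k$.* For fixed $\rho$ the expansion is due to Bobkov, Chistyakov and Götze [20]. We check that it is uniform over $\mathcal L$.

By (F2), each moment is bounded on $\mathcal L$. Since $\rho$ is unimodal and at most $1$, its characteristic function obeys $|\hat\rho(s)|\le2/|s|$. By compactness, $\sup_{\rho}\sup_{|s|\ge s_0}|\hat\rho(s)|<1$ for every $s_0>0$. These bounds control the remainder in the Fourier proof of the local Edgeworth expansion [21, XVI.2]. Hence, uniformly in $x$ and $\rho$,
$$p_k(x)=\phi(x)\Big(1+\sum_{i=1}^{30}q_i(x)k^{-i/2}\Big)+O(k^{-15}).$$
The polynomial $q_i$ has the parity of $i$, bounded coefficients and zero Gaussian mean. In terms of the cumulants of $\rho$, we have $q_1=\kappa_3He_3/6$, and $q_2=\kappa_4He_4/24$ when $\kappa_3=0$.

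Put $u=p_k/\phi-1$, so that
$$D_k=\int\phi\,\big[(1+u)\log(1+u)-u\big]\,dx,$$
with a non-negative integrand. On $|x|\le\sqrt{20\log k}$ we have $u=\sum q_ik^{-i/2}+O(k^{-5})$. Integrating the expansion of $p_k$ over this interval shows that its complement has $p_k$-mass $O(k^{-9})$. Since $\log(p_k/\phi)\le1+x^2/2$, the Cauchy–Schwarz inequality bounds the contribution of the complement to $D_k$ by $O(k^{-4})$.

On the interval, expand the bracket as $u^2/2-u^3/6+\cdots$. Half-integer powers of $k$ integrate to zero by parity. Thus, uniformly over $\mathcal L$,
$$D_k=\frac{\kappa_3^2}{12k}+\frac{c_2(\rho)}{k^2}+\frac{c_3(\rho)}{k^3}+o(k^{-3}),$$
where $c_2,c_3$ are bounded and $c_2=\kappa_4^2/48$ if $\kappa_3=0$.

It follows that $D_{k-1}-D_k=\kappa_3^2/(12k^2)+O(k^{-3})$ in general, and $D_{k-1}-D_k=\kappa_4^2/(24k^3)+o(k^{-3})$ for even $\rho$. By (F5), $\kappa_3^2\le4$, and $-2\le\kappa_4\le3$ in the even case. Substitution into (15) completes the proof. $\square$

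## 3. AI Knowledge Transfer Framework

### 3.1. General setup

In the framework of [1], the student's states are vectors in $\mathbb R^n$. The teacher labels them as correct responses $\mathcal M$ or errors $\mathcal Y$. An auxiliary unit attached to the student must fire on $\mathcal Y$ and remain silent on $\mathcal M$.

Suppose that both sets are independent samples from $K_n(\rho_\varepsilon)$, with $\rho_\varepsilon$ as in Theorem 3. Up to scale, this covers the bodies of Theorem 4 as well as $A_n$ and $A_n'$.

### 3.2. Knowledge Transfer Algorithm

**Algorithm 1** (single-functional transfer with corrected weights).

1. *Averaging.* Compute $Z_i=\sqrt k\,\bar y_i$ for $i=1,\dots,n$.
2. *Correction.* Set $w_i=z(Z_i)$, with $z$ given by (10).
3. *Construction of the unit.* Set $\ell(\boldsymbol x)=\langle\boldsymbol w,\boldsymbol x\rangle-\min_l\langle\boldsymbol w,\boldsymbol y_l\rangle$.
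4. *Integration.* Report an error whenever $\ell(\boldsymbol x)\ge0$.

The algorithm takes $O(kn)$ operations and does not read $\mathcal M$. By (5) and (6), it achieves the exponent $b_k$ plus the right side of (7).

**Remark 2.** Without Step 2 one obtains a Fisher-type discriminant, as in [1]. By (9), the expectation in (3) is then negative for small $\eta$. The gain in our estimate comes entirely from the nonlinear correction of the weights.

**Remark 3.** The same gain is available for the product distribution $\rho_\varepsilon^{\otimes n}$, at the cost of the second inner product $\langle\boldsymbol x,\boldsymbol x\rangle$. With the weights $w_i=\theta(\bar y_i)$ of Theorem 2, use the statistic $\langle\boldsymbol w,\boldsymbol x\rangle-\frac t2(\|\boldsymbol x\|^2-n)$. It equals $n\alpha+o(n)$ on $\mathcal Y$ in probability, and it satisfies (6) directly by Markov's inequality.

## 4. Example

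The constants in Theorem 4 are not explicit, so we give a body for which the bound has a closed form. Take $\rho(x)=e^{-x}$ on $x>0$ and $W(x)=-\log x$. With $\gamma$ denoting Euler's constant, $K_n(\rho,W)$ is
$$Q_n=\Big\{\boldsymbol x\in\mathbb R_+^n:\ \frac{x_1+\dots+x_n}n\le1,\quad(x_1\cdots x_n)^{1/n}\ge e^{-\gamma}\Big\}.$$
For $s<1$,
$$L_t(s)=t\gamma+\log\Gamma(1+t)-(1+t)\log(1-s).$$

In (2) take $\theta(u)=1-(1+t)/u$, with $u$ clipped to $[1/R,R]$, and let $R\to\infty$. We have $\mathbb E\log U=\psi(k)-\log k$, where $\psi=\Gamma'/\Gamma$. Dominated convergence gives
$$\underline{\mathcal E}_k\ge(1+t)\big[\log(1+t)+\log k-\psi(k)\big]-t(1+\gamma)-\log\Gamma(1+t).$$
For $k=2$ and $t=1$ this reads
$$\underline{\mathcal E}_2\ge4\log2+\gamma-3=0.3498\ldots>0.3465\ldots=b_2.$$
The choice $t=3/4$ improves the bound to $0.3539\ldots$, which exceeds $\log1.42=0.3506\ldots$.

Thus two random errors can be separated from $\lceil1.42^n\rceil$ correct responses with probability tending to one in $Q_n$. In the ball, the same probability tends to zero.

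## 5. Conclusion

The extremal property of the ball is specific to a single error. For every $k\ge2$, bodies arbitrarily close to the ball have exponentially larger capacity, and their random polytopes have exponentially more $(k-1)$-faces in expectation. For exchangeable attributes and large $k$, the best possible gain is governed by skewness, or by kurtosis under central symmetry, and is attained by a one-pass algorithm.

Two questions remain open. We have not found the optimal exponent for any fixed $k\ge2$. Without permutation invariance, our results place it only between $b_k+(1+o(1))/(3k^2)$ and $2b_k$. We conjecture that the lower value is asymptotically correct for all log-concave distributions.
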